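\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{prc}[thm]{Procedure}
\newtheorem{alg}[thm]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{A primal-dual method detecting infeasibility\\ with an optimal number of Newton systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interior-point methods certify the infeasibility of $m$ linear or convex quadratic constraints by solving $\widetilde O(\sqrt m)$ Newton systems. We show how this number depends on the way in which the problem is infeasible. Let $q$ be the least number of constraints that a point must violate by at least $\eps$, and let $k$ be the size of a smallest subsystem that is infeasible by this margin. We present a deterministic primal-dual method which, without knowing $q$ or $k$, finds a certificate of infeasibility after
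\[
\widetilde O\Big(\min\big\{(m^2/q)^{1/3},\ (km)^{1/3},\ m^{1/2}\big\}\Big)
\]
Newton systems. The hidden factor is polylogarithmic in $m/\eps$, and no regularity condition is needed. The bound is polynomially below $\sqrt m$ both when many constraints must be violated and when few constraints cause the conflict, and it falls to $m^{1/3}$ in the extreme cases. We also prove that the dependence on $m$ and $q$ is optimal up to logarithmic factors, for all $q$ up to order $m/\ln m$, among deterministic methods that reach the constraints through Newton systems.

\medskip\noindent{\bf Key words:} infeasibility detection, primal-dual method, iteration complexity, lower bound.
\end{abstract}

\section{Introduction}

Infeasible problems arise routinely in modelling and in branch-and-bound, and a solver should recognize them quickly. Byrd, Curtis and Nocedal \cite{BCN} and Burke, Curtis and Wang \cite{BCW} designed SQP methods with this aim. Dai, Liu and Sun \cite{DLS} obtained an interior-point method of the same kind from a two-parameter primal-dual system with closed-form multipliers, and proposed to study similar methods for linear programming. In these works, rapid detection means superlinear convergence near a regular infeasible stationary point. The work needed to come near such a point is not bounded.

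Our aim is to determine the total number of Newton systems needed to detect infeasibility. We consider the constraints
\begin{equation}\label{sys}
c_i(x)=\tfrac12x^TQ_ix+b_i^Tx+c_i(0)\le0,\qquad i\in\mathcal I=\{1,\dots,m\},
\end{equation}
where $x\in\R^n$, $m\ge2$, and every $Q_i$ is positive semidefinite, possibly zero. We use the normalization
\begin{equation}\label{norm}
\sum_{i\in\mathcal I}c_i(x)\ge-1\qquad\text{for all }x\in\R^n.
\end{equation}
It is obtained by scaling the constraints once some positive combination of them is known to be bounded below. Such a combination is at hand if one constraint is a ball, or if the constraints include lower and upper bounds on all variables. A \emph{certificate} is a vector $\la\ge0$ with $\inf_x\la^Tc(x)>0$. For linear constraints this is a Farkas certificate.

Fix $\eps\in(0,1]$, and say that $x$ \emph{$\eps$-violates} constraint $i$ if $c_i(x)\ge\eps$. Two counts are customary in the diagnosis of infeasible models \cite{Chinneck}:
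\begin{align*}
q&=\text{the least number of constraints $\eps$-violated by a point of }\R^n,\\
k&=\text{the least size of a set $\mathcal S\subseteq\mathcal I$ such that every point $\eps$-violates a member of }\mathcal S.
\end{align*}
We prove that, if $q\ge1$, a certificate can be found with
\begin{equation}\label{main}
\widetilde O\Big(\min\big\{(m^2/q)^{1/3},\ (km)^{1/3},\ m^{1/2}\big\}\Big)
\end{equation}
Newton systems (Theorem \ref{upper}). These systems have the same form as those of a primal-dual interior-point method. We then prove that every deterministic method working through such systems needs $\widetilde\Omega(\min\{(m^2/q)^{1/3},m^{1/2}\})$ of them, even for linear constraints and $\eps$ of order $1/m$ (Theorem \ref{lower}). Hence, in this model, detection becomes easier exactly when $q$ passes $\sqrt m$, up to logarithmic factors.

The earlier global bounds are mainly of three kinds. The first kind is $\widetilde O(\sqrt m)$. It holds for path-following methods \cite{Renegar,NN}, for their variants that detect infeasibility \cite{YTM,NTY}, and for a recent smoothing Newton method \cite{DDLZ}. For linear constraints, Lee and Sidford \cite{LS} replaced $m$ by the rank, which gives no gain when the rank is of order $m$. The second kind has order $m^{1/3}$ but is polynomial in $1/\eps$ for nonsmooth problems. It originates with Christiano et al.\ \cite{CKMST} and covers $\ell_\infty$ regression \cite{EV} and its quasi-self-concordant smoothings \cite{Carmon,ABS}. The third kind is below $\sqrt m$ at high accuracy but needs special matrices, as for unit-capacity flows \cite{Madry} and M-matrices \cite{Vladu}. The bound \eqref{main} is polylogarithmic in $1/\eps$ and allows arbitrary data. To our knowledge, its first two terms are new even for linear inequalities. The known lower bounds \cite{ToddYe,ABGJ} restrict the steps of a method or keep its iterates near the central path, whereas ours restricts only its access to the data.

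Like the method of \cite{DLS}, ours rests on a primal-dual system that gives the multipliers in closed form. Its inner algorithm is a box-constrained Newton method as in \cite{CMTV,ABS}, with the reweighting rule of Ene and Vladu \cite{EV}. Its outer algorithm is related to the rescaling of Chubanov \cite{Chubanov}, and the count behind the term $(km)^{1/3}$ is in the spirit of Clarkson \cite{Clarkson}. The new ingredient is to attract every multiplier to a point slightly above its \emph{running maximum}. A step of size $\theta$ then adds at most $m\theta^2$ to the merit function, and the inner algorithm absorbs this with about $(m\theta^2)^{1/3}$ Newton systems. Because running maxima never decrease, iterations in which a multiplier rises abruptly can be discarded without losing earlier progress.

Section 2 introduces the primal-dual system, and Section 3 describes the algorithm. The upper bounds are proved in Section 4 and the lower bound in Section 5. Section 6 concludes.

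Throughout, $\one$ is the vector of ones, $e_j$ is a unit coordinate vector, $\|\cdot\|$ is the Euclidean norm, and $t^+=\max\{t,0\}$. The subscript $li$ denotes component $i$ at outer iteration $l$. We put $L=\ln(2m/\eps)$ and $\ell=\ln(mL)$. Constants in $O(\cdot)$ are absolute, a tilde hides powers of $L$, and arithmetic is exact.

\section{A primal-dual system with reference multipliers}

Define
\[
F(\la)=\sup_x\{-\la^Tc(x)\},\qquad H(\la)=\sum_i\la_iQ_i,\qquad b(\la)=\sum_i\la_ib_i .
\]
A vector $\la\ge0$ is a certificate if and only if $F(\la)<0$. Let $\mathcal N=\bigcap_i\ker Q_i$ and $\mathcal L=\{\la: b(\la)\perp\mathcal N\}$. For $\la>0$ the kernel of $H(\la)$ is $\mathcal N$. So $F(\la)$ is finite exactly when $\la\in\mathcal L$, and the supremum is then attained at $x(\la)=-H(\la)^\dagger b(\la)$. By \eqref{norm}, $\one\in\mathcal L$ and $F(\one)\le1$.

Let $\theta\in(0,1/4]$ and $\kappa\ge4$ be parameters, and let $a>0$ be a vector of \emph{reference multipliers}. We describe a positive $\la\in\mathcal L$ by its relative deviation $v$ from $a$, and use the merit function $\Phi$:
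\begin{equation}\label{merit}
\la_i=a_i(1+v_i/\kappa),\qquad \Phi(v)=F(\la)+\sum_{i\in\mathcal I}\big[\cosh(v_i-\theta)-1\big].
\end{equation}
Its stationarity conditions form the primal-dual system
\begin{equation}\label{pd}
\sum_i\la_i\nabla c_i(x)=0,\qquad a_ic_i(x)=\kappa\sinh(v_i-\theta),\quad i\in\mathcal I .
\end{equation}
The admissible directions for $v$ form the subspace $\mathcal T=\{h:(a_ih_i)_i\in\mathcal L\}$. Let $g$ and $M$ be the gradient and the Hessian of $\Phi$ at $v$ along $\mathcal T$.

For weights $w\ge0$ and $x=x(\la)$, we use the following regularized Newton system for \eqref{pd}, with unknowns $(\xi,h)$:
\begin{equation}\label{newton}
\left\{\begin{aligned}
&H(\la)\xi+\sum_i\frac{a_ih_i}{\kappa}\nabla c_i(x)=0,\\
&\frac{a_i}{\kappa}\big(c_i(x)+\nabla c_i(x)^T\xi\big)=\sinh(v_i-\theta)+\big(\cosh(v_i-\theta)+w_i\big)h_i,\quad i\in\mathcal I.
\end{aligned}\right.
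\end{equation}
Computing $x(\la)$ and $F(\la)$ takes one further linear system, which we also count as a Newton system. We write $W=\operatorname{diag}(w)$.

\begin{lem}\label{basic}
Suppose that $\la\in\mathcal L$ and $v\ge(4-\kappa)\one$.

\noindent(1) For $h\in\mathcal T$ one has $h^TMh\ge\|h\|^2$. If also $\|h\|_\infty\le1$, then
\begin{equation}\label{model}
\tfrac13h^TMh\le\Phi(v+h)-\Phi(v)-g^Th\le\tfrac34h^TMh .
\end{equation}
(2) System \eqref{newton} is solvable. In every solution, $h$ is the unique minimizer $p(w)$ of $g^Th+\frac12h^T(M+W)h$ over $\mathcal T$, and $\xi^TH(\la)\xi\le h^TMh$.
\end{lem}

\begin{proof}
(1) Put $d_i=a_ih_i/\kappa$, $\psi(t)=F(\la+td)$, $x=x(\la+td)$ and $H=H(\la+td)$. Differentiating $Hx+b(\la+td)=0$ twice in $t$ gives
\[
Hx'+\sum_id_i\nabla c_i(x)=0,\qquad Hx''+2H(d)x'=0 .
\]
Therefore $\psi'=-d^Tc(x)$, $\psi''=x'^THx'$ and $\psi'''=-3x'^TH(d)x'$. In particular,
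\begin{equation}\label{gM}
g^Th=\sum_i\Big(\sinh(v_i-\theta)-\frac{a_ic_i(x(\la))}{\kappa}\Big)h_i,\qquad
h^TMh=\xi^TH(\la)\xi+\sum_i\cosh(v_i-\theta)h_i^2,
\end{equation}
where $\xi$ is any solution of the first equation of \eqref{newton}. This proves $h^TMh\ge\|h\|^2$.

Let $\|h\|_\infty\le1$ and $0\le t\le1$. Then $|d_i|/(\la_i+td_i)=|h_i|/(\kappa+v_i+th_i)\le1/3$, so $|\psi'''|\le\psi''$. The hyperbolic terms satisfy the same inequality. Thus $\phi(t)=\Phi(v+th)$ satisfies $e^{-t}\phi''(0)\le\phi''(t)\le e^t\phi''(0)$. Integration against $1-t$ gives \eqref{model}, since $1/e\ge1/3$ and $e-2\le3/4$.

(2) The first equation of \eqref{newton} can be solved for $\xi$ exactly when $h\in\mathcal T$. By \eqref{gM}, the problem defining $p(w)$ is therefore a solvable convex quadratic program in $(\xi,h)$ with that equation as its constraint. Write the multiplier as $-\hat\xi$. The stationarity conditions are $H(\la)\xi=H(\la)\hat\xi$ and the second equation of \eqref{newton} with $\hat\xi$ in place of $\xi$. So $(\hat\xi,p(w))$ solves \eqref{newton}. Conversely, every solution of \eqref{newton} satisfies these conditions with $\hat\xi=\xi$. The last inequality follows from \eqref{gM}.
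\end{proof}

\section{The algorithm}

The inner algorithm decreases $\Phi$ for a fixed reference vector $a$, and the outer algorithm updates $a$. In the next two subsections, $v$ satisfies the hypothesis of Lemma \ref{basic}.

\subsection{A box-constrained subproblem}

Given a target $G>0$, we look for a direction satisfying
\begin{equation}\label{sub}
h\in\mathcal T,\qquad g^Th=-G,\qquad h^TMh\le G,\qquad\|h\|_\infty\le1 .
\end{equation}
The following adaptation of \cite{EV} solves this problem up to constant factors. Its cost depends on $G$ and not on $m$.

\begin{prc}\label{proc}
Set $w=0$ and $\Theta=\max\{4,(1+G)^{1/3}\}$, and repeat the following steps.
\begin{description}
\item[Step 1] Compute $p=p(w)$. If $p=0$, report failure. Otherwise set $h=-Gp/(g^Tp)$ and $E=h^T(M+W)h$.
\item[Step 2] For every $i$ with $|h_i|\ge2$, change $w_i$ so that $1+w_i$ is multiplied by $h_i^2/2$.
\item[Step 3] If $E>2G$ or $\|w\|_1>G$, report failure.
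\item[Step 4] If $\|h\|_\infty\le\Theta$, store $h$. Once $\lceil\Theta\rceil$ vectors are stored, return their mean $\bar h$.
\end{description}
\end{prc}

\begin{lem}\label{procl}
Procedure \ref{proc} solves at most $5\Theta+2$ Newton systems. If it fails, then \eqref{sub} has no solution. Otherwise $\bar h\in\mathcal T$, $g^T\bar h=-G$, $\bar h^TM\bar h\le2G$ and $\|\bar h\|_\infty\le5$.
\end{lem}

\begin{proof}
A pass that neither fails nor stores a vector raises $\|w\|_1$ by at least $\Theta^2/2-1\ge\Theta^2/4$. There are at most $4G/\Theta^2\le4\Theta$ such passes, which gives the count.

The vector $h$ in Step 1 minimizes $h^T(M+W)h$ subject to $h\in\mathcal T$ and $g^Th=-G$. Call the minimum $E(w)$, and let $w'$ be the updated weights. Every $u\in\mathcal T$ with $g^Tu=0$ satisfies $u^T(M+W)h=0$. Hence
\begin{align*}
(h+u)^T(M+W')(h+u)&\ge E(w)+\sum_i\big[(1+w_i)u_i^2+(w_i'-w_i)(h_i+u_i)^2\big]\\
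&\ge E(w)+\sum_i\frac{(1+w_i)(w_i'-w_i)}{1+w_i'}h_i^2=E(w)+2\|w'-w\|_1 .
\end{align*}
So $E(w)\ge2\|w\|_1$ for all generated weights. If \eqref{sub} has a solution, then also $E(w)\le G+\|w\|_1$. In that case $\|w\|_1\le G$ and $E(w)\le2G$ throughout, and the procedure does not fail.

Suppose that $\bar h$ is returned. Its first three properties follow by convexity. Fix $i$ and consider the stored values $|h_i|$ that lie in $[2,\Theta]$. Each multiplied $1+w_i$ by $h_i^2/2\ge|h_i|$, so their product is at most $1+G\le\Theta^3$. Since $t/\ln t\le\Theta/\ln\Theta$ on $[2,\Theta]$, their sum is at most $3\Theta$. Thus $|\bar h_i|\le2+3$.
\end{proof}

\subsection{Decrease of the merit function}

Success of the procedure gives a descent step, and failure shows that little descent is left.

\begin{lem}\label{descent}
(1) If Procedure \ref{proc} returns $\bar h$, then $\Phi(v+\bar h/5)\le\Phi(v)-G/8$.

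\noindent(2) If it fails, then $\Phi(v)-\Phi(v')\le6\kappa G$ for all $v'\in v+\mathcal T$ with $v'>-\kappa\one$ and $\|v'-v\|_\infty\le2\kappa$.

\noindent(3) If it fails and $G\le1$, then $p(0)^TMp(0)\le G$.
\end{lem}

\begin{proof}
(1) By \eqref{model}, the decrease is at least $G/5-\frac34\cdot\frac{2G}{25}\ge G/8$.

(2) Suppose not, and put $h=(v'-v)/(2\kappa)$ and $\gamma=-g^Th$. Convexity gives $\Phi(v+h)\le\Phi(v)-3G$. By \eqref{model}, $\gamma\ge3G+\frac13h^TMh$. Then $Gh/\gamma$ solves \eqref{sub}, which contradicts Lemma \ref{procl}.

(3) Put $\gamma=p(0)^TMp(0)=-g^Tp(0)$. If $\gamma>G$, then $h=Gp(0)/\gamma$ satisfies $\|h\|_\infty^2\le h^TMh\le G\le1$ and solves \eqref{sub}. This is again a contradiction.
\end{proof}

\subsection{The framework of the algorithm}

The algorithm has one free parameter $K\in[4,6\sqrt m]$. We set
\[
\theta=\frac1K,\quad N=\lceil C_0KL\ell\rceil,\quad B=1+(N+1)m\theta^2,\quad\kappa=4+\ln(2B+2),\quad\Lambda=\frac{4\kappa(B+1)}{\eps}.
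\]
Here $\kappa=O(\ell+\ln C_0)$ and $\ln\Lambda=O(L+\ln C_0)$. We can therefore fix an absolute constant $C_0\ge1$ such that
\begin{equation}\label{Ncond}
N\ge32K\kappa\ln\Lambda .
\end{equation}
Then $\kappa=O(\ell)$, and $4B\le C_1mL\ell/K$ for an absolute constant $C_1$.

\begin{alg}\label{algo}
Whenever the current $\la$ satisfies $F(\la)<0$, stop and return it.
\begin{description}
\item[Step 1] Set $a=\one$, $v=0$ and $l=1$.
\item[Step 2] (Inner algorithm.) Set $G=m\theta^2$.

Step 2.1. Call Procedure \ref{proc}. If it returns $\bar h$, set $v:=v+\bar h/5$ and repeat Step 2.1.

Step 2.2. If $G>\theta^2/64$, halve $G$ and go to Step 2.1.
\item[Step 3] Solve \eqref{newton} with $w=0$. Record $x_l=x(\la)+\xi$, $a_l=a$ and $v_l=v$.
\item[Step 4] Set $a_i:=\max\{a_i,\la_i\}$ and $v_i:=\min\{v_i,0\}$ for all $i$, and call the new reference vector $a_{l+1}$. If $l=N$, stop. Otherwise set $l:=l+1$ and go to Step 2.
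\end{description}
\end{alg}

Step 4 leaves $\la$ unchanged, and $a_{l+1,i}=a_{li}(1+v_{li}^+/\kappa)$. We say that index $i$ \emph{jumps} at iteration $l$ if $v_{li}>1$.

\section{Global complexity}

We first bound the work of the inner algorithm. We then show that a run without a certificate produces almost feasible points.

\subsection{Complexity of the inner algorithm}

\begin{lem}\label{budget}
Until a certificate is found, $0\le\Phi\le B$ and $|v_i-\theta|\le\kappa-4$ for all $i$. Over the same period, the total decrease of $\Phi$ in Step 2.1 is at most $B$, and the total number of jumps is at most $4B$.
\end{lem}

\begin{proof}
Initially $\Phi\le1+m(\cosh\theta-1)\le1+m\theta^2$. Step 4 changes only the terms of \eqref{merit} with $v_i>0$. Such a term changes by $\cosh\theta-\cosh(v_i-\theta)\le\theta^2$. At a jump the change is at most $\cosh\frac14-\cosh\frac34<-\frac14$. So the initial value and all increases in Step 4 add up to at most $B$.

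While $F\ge0$ and $\Phi\le B$, we have $\Phi\ge0$ and $\cosh(v_i-\theta)\le B+1$. This gives $|v_i-\theta|\le\kappa-4$. Lemma \ref{descent} then applies, so the next inner step keeps $\la$ positive and decreases $\Phi$. All claims follow by induction.
\end{proof}

\begin{lem}\label{cost}
Algorithm \ref{algo} solves $O\big((Km)^{1/3}L\ell^3\big)$ Newton systems.
\end{lem}

\begin{proof}
By Lemmas \ref{descent}(1) and \ref{budget}, the whole run has at most $8B/(m\theta^2)+1=O(N)$ successful calls with $G=m\theta^2$. A smaller target $G$ is used only after a failure with $2G$. By Lemma \ref{descent}(2), it has at most $96\kappa+1$ successful calls in that outer iteration. Each target fails at most once per outer iteration.

The targets form a geometric sequence of length $O(\ln m)$, and a call costs $O(1+G^{1/3})$ systems. The total is
\[
O\Big(N\kappa\big[(m/K^2)^{1/3}+\ln m\big]\Big).
\]
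The result follows because $K\le6\sqrt m$ implies $K=O((Km)^{1/3})$.
\end{proof}

The next lemma shows that a constraint is strictly satisfied at $x_l$ unless its reference multiplier grows.

\begin{lem}\label{residual}
For all recorded $l$ and all $i$, one has $a_{li}c_i(x_l)\le2\kappa(B+1)$. If $v_{li}\le1$, then, with $\tau=\theta/(8\kappa)$,
\begin{equation}\label{tele}
c_i(x_l)\le4\kappa^2\Big(\frac{1-\tau}{a_{li}}-\frac1{a_{l+1,i}}\Big).
\end{equation}
\end{lem}

\begin{proof}
Let $(\xi,h)$ be the solution in Step 3, and put $\nu=\theta/8$ and $t=v_{li}-\theta$. By Lemma \ref{descent}(3), $h^TMh\le\nu^2$. Hence $|h_i|\le\nu$ and $\la_i\xi^TQ_i\xi\le\nu^2$. Also $\la_i\ge a_{li}/\kappa$. Since $c_i$ is quadratic, \eqref{newton} yields
\[
\frac{a_{li}}{\kappa}c_i(x_l)=\sinh t+h_i\cosh t+\frac{a_{li}}{2\kappa}\xi^TQ_i\xi\le\chi(t):=\sinh t+\nu\cosh t+\frac{\nu^2}{2}.
\]
The first claim follows from $\chi(t)\le2\cosh t\le2(B+1)$.

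The function $\chi$ is increasing, $\chi(-\theta)\le-\theta/2$, and $\chi'\le2$ on $[-1,1]$. So $\chi(t)\le2v_{li}^+-\theta/2$ when $v_{li}\le1$. In that case we also have $1/a_{li}-1/a_{l+1,i}\ge v_{li}^+/(2\kappa a_{li})$. These two inequalities give \eqref{tele}.
\end{proof}

\subsection{Complexity results for the whole algorithm}

Call a jump of $i$ at iteration $l$ \emph{early} if $a_{li}<\Lambda$. For a set $\mathcal R=\{l_1<\dots<l_r\}$ of outer iterations, define
\[
x_{\mathcal R}=\sum_{j=1}^r(1-\tau)^{-j}x_{l_j}\Big/\sum_{j=1}^r(1-\tau)^{-j}.
\]
The set $\mathcal R$ may have arbitrary gaps.

\begin{lem}\label{average}
If $|\mathcal R|\ge N/2$ and $i$ has no early jump in $\mathcal R$, then $c_i(x_{\mathcal R})<\eps$.
\end{lem}

\begin{proof}
The sequence $a_{li}$ is nondecreasing in $l$, so the $j$ with $a_{l_ji}<\Lambda$ form an initial segment. Multiply \eqref{tele} by $(1-\tau)^{-j}$ and sum over this segment. Since $a_{l_{j+1}i}\ge a_{l_j+1,i}$ and $a_{l_1i}\ge1$, the sum telescopes to at most $4\kappa^2$. For the other $j$, Lemma \ref{residual} gives $c_i(x_{l_j})\le\eps/2$. By \eqref{Ncond}, $\tau r\ge2\ln\Lambda$. Convexity now gives
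\[
c_i(x_{\mathcal R})\le\eps/2+4\kappa^2(1-\tau)^r\le\eps/2+4\kappa^2\Lambda^{-2}<\eps.\qedhere
\]
\end{proof}

\begin{thm}\label{run}
Suppose that Algorithm \ref{algo} ends without a certificate. Let $\mathcal J$ be the set of indices that have jumped. Then $|\mathcal J|\le C_1mL\ell/K$, and the following statements hold.

\noindent(1) For every $\mathcal S\subseteq\mathcal I$ with $|\mathcal S|\le K$, an explicit convex combination $x$ of $x_1,\dots,x_N$ satisfies $c_i(x)<\eps$ for all $i\in\mathcal S$ and all $i\notin\mathcal J$.

\noindent(2) If $K\ge3\sqrt m$, then such a combination satisfies $c_i(x)<\eps$ for all $i\in\mathcal I$.
\end{thm}

\begin{proof}
Lemma \ref{budget} gives $|\mathcal J|\le4B$.

(1) A jump multiplies $a_i$ by more than $1+1/\kappa$. So each index has at most $3\kappa\ln\Lambda$ early jumps. Let $\mathcal R$ consist of the iterations at which no member of $\mathcal S$ has an early jump. By \eqref{Ncond}, $|\mathcal R|\ge N/2$, and Lemma \ref{average} applies.

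(2) Now $4B\le4+4(N+1)/9\le N/2$, because $N\ge80$. Apply Lemma \ref{average} to the set of iterations without any jump.
\end{proof}

We can now prove \eqref{main}.

\begin{thm}\label{upper}
Suppose that \eqref{norm} holds. Run Algorithm \ref{algo} for $K=4,8,16,\dots$, until a certificate is found or a run with $K\ge3\sqrt m$ is completed. If $q\ge1$, a certificate is found after
\[
O\big((K_*m)^{1/3}L\ell^3\big)\quad\text{Newton systems},\qquad K_*=\min\{mL\ell/q,\ k,\ \sqrt m\}.
\]
In every case, $O(\sqrt m\,L\ell^3)$ systems give a certificate or a point with $c(x)<\eps\one$.
\end{thm}

\begin{proof}
Let $q\ge1$. By Theorem \ref{run}, a run without a certificate implies $q\le C_1mL\ell/K$, $K<k$ and $K<3\sqrt m$. So the last run has $K=O(K_*)$. The bounds of Lemma \ref{cost} for the successive runs form a geometric series. The last claim follows from Theorem \ref{run}(2).
\end{proof}

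The method also applies to minimizing a convex quadratic $f$ subject to \eqref{sys}. Let $\varphi(\la)=\inf_x\{f(x)+\la^Tc(x)\}$ be the dual function. Assume that the problem is scaled so that $\varphi(\one)\ge0$ and the optimal value is at most $1$.

\begin{cor}
For $K\in[4,6\sqrt m]$, $O((Km)^{1/3}L^2\ell^3)$ Newton systems give $\la>0$ and $x$ such that $f(x)\le\varphi(\la)+2\eps$ and $x$ $\eps$-violates only $O(mL\ell/K)$ constraints. Moreover, every $\la^*\ge0$ with at most $K-1$ nonzero entries satisfies $\varphi(\la^*)\le\varphi(\la)+(2+\|\la^*\|_1)\eps$.
\end{cor}

\begin{proof}
For $t\in[0,1]$, the system $(f-t,c)\le0$ satisfies \eqref{norm}. A certificate $(\rho,\la)$ returned for it is positive and gives $\varphi(\la/\rho)>t$. There is none for $t=1$. After $O(L)$ bisection steps we have a vector $\la$ and a level $t\le\varphi(\la)+\eps$ whose run ended without a certificate. Apply Theorem \ref{run}(1) to this run. Taking $\mathcal S$ to be the objective constraint gives $x$. Adding the support of $\la^*$ to $\mathcal S$ gives a point $x'$ with $\varphi(\la^*)\le f(x')+\la^{*T}c(x')\le t+(1+\|\la^*\|_1)\eps$.
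\end{proof}

\section{Optimality of the rate of detection}

In this section the constraints are linear. A \emph{Newton query} consists of numbers $d_i>0$ and $\beta_i\in\R$, one pair for each constraint. Its answer is a minimizer $x$ of
\begin{equation}\label{query}
\sum_i\Big(\tfrac12d_ic_i(x)^2-\beta_ic_i(x)\Big),
\end{equation}
together with $c(x)$. Eliminating the multipliers and slacks from the Newton system of a primal-dual interior-point method for the feasibility problem gives a problem of this form.

Eliminating $h$ from \eqref{newton} does so too. Moreover, $F(\la)=-\la^Tc(x)$ for every $x$ when $\la\in\mathcal L$. So Algorithm \ref{algo} needs no other access to linear constraints. A competing method may choose its queries adaptively and do unlimited computation between them.

\begin{thm}\label{lower}
There is an absolute constant $\sigma>0$ with the following property. Let $m$ be large, $\eps=1/(2m)$ and $1\le q\le\sigma m/\ln m$. Consider systems of $m+1$ linear inequalities satisfying \eqref{norm}. Every deterministic method that distinguishes, by Newton queries, feasible systems from systems in which every point $\eps$-violates at least $q$ constraints needs in the worst case
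\[
\Omega\left(\min\left\{\Big(\frac{m^2}{q\ln m}\Big)^{1/3},\ \Big(\frac m{\ln m}\Big)^{1/2}\right\}\right)\quad\text{queries}.
\]
\end{thm}

The proof uses a resisting oracle in the sense of \cite{NY}. Increasing $q$ only shrinks the second class of systems, so we may assume $q\ge\sqrt{m\ln m}$. For a small absolute constant $\sigma_1\le1/2$, put
\[
n=\Big\lfloor\sigma_1\Big(\frac{m^2}{q\ln m}\Big)^{1/3}\Big\rfloor,\qquad
\gamma=\frac{256q}{m},\qquad\eta=\frac{32n}{m},\qquad R=\frac1{16\eta\sqrt{\ln m}} .
\]
Then $n\ln m\le q/2$. For $Z\in\R^{m\times n}$, consider the system
\begin{equation}\label{hard}
c_0(x)=\one^TZx-1\le0,\qquad c_i(x)=\eps-(Zx)_i\le0,\quad i=1,\dots,m.
\end{equation}
Its constraints sum to $-1/2$, so \eqref{norm} holds. Up to a constant, \eqref{query} equals $\frac12(Zx)^TD(Zx)-g^TZx$. Here $D=\operatorname{diag}(d_1,\dots,d_m)+d_0\one\one^T$, and $g$ now denotes a vector that depends only on the query. An answer $x$ is correct if and only if its residual $y=g-DZx$ is orthogonal to all columns of $Z$.

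\subsection{A resisting oracle}

We need to make vectors orthogonal to a subspace by small corrections. The next lemma is a form of the reweighting lemma of Cohen et al.\ \cite{CLMMPS}.

\begin{lem}\label{lev}
Let $\mathcal E\subseteq\{1,\dots,m\}$, and let $\mathcal F\subseteq\R^m$ be a subspace of dimension at most $4n$. There are a set $\mathcal E'\subseteq\mathcal E$ with $|\mathcal E\setminus\mathcal E'|\le m/8$ and a matrix $P$ vanishing outside $\mathcal E\times\mathcal E$ such that $|P_{ij}|\le\eta$ and $\|Pe_j\|^2\le\eta$ for all $i,j$, and
\[
u-Pu\perp\mathcal F,\qquad\|u-Pu\|\le\|u\|\qquad\text{for all $u$ supported on }\mathcal E'.
\]
\end{lem}

\begin{proof}
Let $X$ consist of the rows in $\mathcal E$ of a basis matrix of $\mathcal F$. For $\mu>0$, let $w$ maximize $\eta\sum_i\ln w_i-\ln\det(X^TWX+\mu I)$ over $(0,1]^{\mathcal E}$. Put
\[
\Pi=W^{1/2}X(X^TWX+\mu I)^{-1}X^TW^{1/2}.
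\]
By optimality, $\Pi_{ii}\le\eta$, with equality when $w_i<1$. Since $\operatorname{tr}\Pi\le4n$, at most $4n/\eta=m/8$ weights are below $1$. The singular value decomposition of $W^{1/2}X$ shows that $0\preceq\Pi\preceq I$ and $\|(I-\Pi)W^{1/2}X\|\le\sqrt\mu$.

Let $\mu\to0$ along a sequence on which $W$ and $\Pi$ converge and $\mathcal E'=\{i:w_i=1\}$ is fixed. In the limit, take $P=W^{1/2}\Pi$. For $u$ supported on $\mathcal E'$ we have $u-Pu=W^{1/2}(I-\Pi)u$, which gives the last two properties. The first two follow from $\Pi_{ij}^2\le\Pi_{ii}\Pi_{jj}$ and $\|\Pi e_j\|^2\le\Pi_{jj}$.
\end{proof}

Fix a deterministic method. We answer its first $n-1$ queries, and add arbitrary queries to bring their number to $n$. Let $\omega\in\R^{m\times n}$ have independent entries distributed as
\[
\pm6\min\{\gamma/U,\,2n\},
\]
where $U$ is uniform on $(0,1)$ and the sign is fair and independent of $U$. The randomness serves only to prove that a hard instance exists.

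At step $t$ the oracle creates column $z_t$ and an answer with residual $y_t$. It also keeps a vector $s$, initially $\one$, and marks one index per step. Before step $t$, the following properties hold.
\begin{description}
\item[(a)] The residuals $y_1,\dots,y_{t-1}$ are orthogonal to $z_1,\dots,z_{t-1}$ and to $s$. Also $\one^Ts=m$.
\item[(b)] There is a vector $r$ with $\|r\|_\infty\le1/2$ and $\|r\|^2\le2R(t-1)$ such that $s-\one-r$ is nonnegative and supported on the marked indices.
\end{description}
Call $i$ \emph{free} if it is unmarked and $|r_i|\le1/4$. By (b), at most $n+32Rn\le m/4$ indices are not free.

Let $(D,g)$ be query $t$. Split the free indices into sets $\mathcal E_-$ and $\mathcal E_+$, each of size at least $m/3$, such that $d_i\le d_j$ for $i\in\mathcal E_-$ and $j\in\mathcal E_+$. Apply Lemma \ref{lev} to both sets with
\[
\mathcal F=\operatorname{span}\{\one,\ s,\ g,\ Ds,\ y_1,\dots,y_{t-1},\ Dz_1,\dots,Dz_{t-1}\},
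\]
obtaining $\mathcal E'_\pm$ and $P_\pm$. By a fixed rule, choose and mark an index $j\in\mathcal E'_+$, and choose a set $\mathcal A_t\subseteq\mathcal E'_-$ of size $\lceil m/8\rceil$. Let $\tilde\omega_t$ agree with column $t$ of $\omega$ on $\mathcal A_t$ and vanish elsewhere. The oracle \emph{aborts} if $\|\tilde\omega_t\|>R/2$ or $\|P_-\tilde\omega_t\|_\infty>1/2$. Otherwise it sets
\[
u=R(e_j-P_+e_j),\qquad\zeta=\tilde\omega_t-P_-\tilde\omega_t,\qquad z_t=s+u+\zeta,\qquad\rho=\frac{\zeta^TD\zeta}{u^TDu}.
\]
It answers with a minimizer $x$ over the first $t$ variables, the others being zero. Finally it replaces $s$ by $s'=s+(1+\rho)u$.

\begin{lem}\label{inv}
A step that does not abort preserves (a) and (b). Moreover, $|(z_t-\tilde\omega_t)_i|\le2$ for every index $i$ that is never marked.
\end{lem}

\begin{proof}
The vectors $u$ and $\zeta$ are orthogonal to $\mathcal F$. So $z_t$ and $s'$ are orthogonal to the old residuals, and $\one^Ts'=m$. By the choice of $x$, the new residual $y_t$ is orthogonal to $z_1,\dots,z_t$. Since $u$ and $\zeta$ have disjoint supports and are orthogonal to $\one$, we have $u^TD\zeta=0$. With $\alpha$ the $t$th component of $x$, it follows that
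\[
y_t^Tu=-\alpha u^TDu,\qquad y_t^T\zeta=-\alpha\zeta^TD\zeta .
\]
As $s'=z_t-\zeta+\rho u$, this gives $y_t^Ts'=0$. So (a) is preserved.

Next, $\|\zeta\|\le R/2\le R(1-\eta)\le\|u\|$. The ordering of the weights then gives $0\le\rho\le1$. Put $r'=r-(1+\rho)RP_+e_j$. Only free coordinates change, each by at most $2R\eta\le1/8$, so $\|r'\|_\infty\le1/2$. On the free indices $r=s-\one$, and $u\perp s-\one$. Hence $r^TP_+e_j=r_j$, and
\[
\|r'\|^2\le\|r\|^2+4R|r_j|+4R^2\eta\le\|r\|^2+2R .
\]
The remaining change in $s$ is $(1+\rho)Re_j\ge0$. So (b) is preserved.

For an index that is never marked, $|s_i|\le3/2$, and at most one of the corrections $RP_+e_j$ and $P_-\tilde\omega_t$ is nonzero there. Each is at most $1/2$ in absolute value. This proves the last claim.
\end{proof}

\subsection{The number of violated constraints}

\begin{lem}\label{prob}
If $\sigma$ and $\sigma_1$ are small enough and $m$ is large, then with positive probability the oracle never aborts and, for every $x$ with $\|x\|_1=1$, at least $2q$ components of $\sum_tx_t\tilde\omega_t$ are at most $-3$.
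\end{lem}

\begin{proof}
The set $\mathcal A_t$ and the matrix $P_-$ at step $t$ depend only on the first $t-1$ columns of $\omega$. After an abort, take the remaining $\mathcal A_t$ to be a fixed set of size $\lceil m/8\rceil$. Direct integration gives
\[
|\omega_{it}|\le12n,\qquad\mathbb E\,\omega_{it}^2\le144\gamma n,\qquad\mathbb E|\omega_{it}|=O(\gamma\ln m).
\]

We first bound the probability of an abort. By Chernoff's inequality, $\|\tilde\omega_t\|^2\le288\gamma nm$ except with probability $\exp(-\gamma m/(3n))\le m^{-2}$. For small $\sigma_1$ we have $288\gamma nm\le R^2/4$. Now condition on the past and on the absolute values in column $t$, with $\|\tilde\omega_t\|\le R/2$. Each component of $P_-\tilde\omega_t$ is a sum with independent fair signs, whose squared coefficients add up to at most $\eta^2R^2/4=1/(1024\ln m)$. By Hoeffding's inequality, it exceeds $1/2$ in absolute value with probability at most $2m^{-128}$. So the probability of an abort tends to zero.

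Next fix $x$ with $\|x\|_1=1$. Call the entry $(i,t)$ \emph{large} if $x_t\omega_{it}\le-6$. This has probability $\gamma|x_t|/2$ if $|x_t|\ge1/(2n)$, and probability zero otherwise. The components with $|x_t|\ge1/(2n)$ carry at least half of $\|x\|_1$. The size of $\mathcal A_t$ is fixed, so the number of large entries with $i\in\mathcal A_t$ is a sum of independent binomial variables. Its mean is at least $\gamma m/32=8q$. Hence it is at least $4q$, except with probability $e^{-q}$.

Call a large entry $(i,t)$ \emph{spoiled} if $\sum_{t'\ne t}|x_{t'}\omega_{it'}|>2$. This notion does not depend on the sets $\mathcal A_t$. Let $Y_i$ be the number of spoiled entries in row $i$, and let $I_t$ indicate that $(i,t)$ is large. Then
\[
e^{Y_i}-1\le\exp\Big(\sum_tI_t\Big)\sum_tI_t\cdot\frac12\sum_{t'\ne t}|x_{t'}\omega_{it'}| .
\]
In each term, bound $e^{I_t+I_{t'}}$ by $e^2$ and use independence together with $\sum_t\mathbb EI_t\le\gamma/2$. This gives $\mathbb Ee^{Y_i}\le1+O(\gamma^2\ln m)$. The rows are independent, so for small $\sigma$,
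\[
\mathbb E\exp\Big(\sum_iY_i\Big)\le\exp\big(O(m\gamma^2\ln m)\big)\le e^q .
\]
Thus $\sum_iY_i\le2q$, except with probability $e^{-q}$.

A row contains at most one unspoiled large entry. Therefore, except with probability $2e^{-q}$, at least $2q$ components of $\sum_tx_t\tilde\omega_t$ are at most $-4$. The unit $\ell_1$ sphere has a $1/(12n)$-net in the $\ell_1$ norm with at most $(25n)^n\le m^n\le e^{q/2}$ points. Passing to the nearest net point changes each component by at most $1$. A union bound over the net completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix an outcome as in Lemma \ref{prob}, and let $s$ be the vector held before step $n$. Put
\[
Z_1=[z_1,\dots,z_{n-1},s],\qquad Z_2=[z_1,\dots,z_{n-1},z_n].
\]
By (a), the first $n-1$ answers are correct for both matrices. Since $s\ge\frac12\one$ and $\one^Ts=m$, the point $x=e_n/m$ is feasible for \eqref{hard} with $Z=Z_1$.

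Let $\|x\|_1=1$. Only $n\le q$ indices are marked. By Lemmas \ref{inv} and \ref{prob}, at least $q$ components of $Z_2x$ are therefore at most $-1$. By homogeneity, every $x\in\R^n$ has $(Z_2x)_i\le0$, that is $c_i(x)\ge\eps$, for at least $q$ indices.

This also shows that both matrices have full column rank, because $s$ is positive and every nontrivial combination of the $z_t$ has a negative component. So the answers given are the only correct ones. The method cannot distinguish the two systems with $n-1$ queries.
\end{proof}

\section{Conclusion}

Rapid detection of infeasibility has a global form for linear and convex quadratic constraints. A primal-dual method guided by the running maxima of its multipliers finds a certificate with polynomially fewer than $\sqrt m$ Newton systems whenever $q$ is polynomially above $\sqrt m$ or $k$ is polynomially below it. As a function of $m$ and $q$, this count is optimal up to logarithmic factors for deterministic methods that use Newton queries.

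The lower bound does not cover randomized methods or methods that inspect the entries of the constraint matrix. We have not shown that the term $(km)^{1/3}$ is optimal, and we have not studied the method in finite precision. These questions, and an extension to semidefinite constraints, remain for further work.

\end{document}
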